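# A Sharp Threshold for the Predictability of Quadratic Popularity-Based Recommendations

Claude

*Autonomous unpublished manuscript*

## Abstract

Bressan, Leucci, Panconesi, Raghavan and Terolli solved a model of a networked market in which users recommend products in proportion to how often they have bought them. They studied the variant with squared proportions only by simulation. We show that, with $m$ products, this variant has a sharp threshold at $\alpha_c=1/(1+\sqrt{m/2})$.

If every user follows recommendations with probability at most $\alpha_c$, then on every network the market converges almost surely to a unique limit. If all users follow them with a common probability $\alpha\in(\alpha_c,1)$, then on every network suitable preferences make two different limits possible. If moreover $m\ge3$, market shares can oscillate forever on undirected, unweighted networks, and predicting long-run shares on such networks is PSPACE-hard.

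For every other exponent greater than one, we locate the transition from convergence to hardness up to a factor $1+o(1)$ as $m\to\infty$. We also find the exact worst-case influence of each user below the quadratic threshold, and the exact worst-case market distortion for users with a common $\alpha$ and identically distributed preferences.

## 1. Introduction

How much can a recommender system change a market, and can the change be foreseen? Bressan et al. [1] gave a reassuring answer in a model where users sometimes buy according to their own taste and sometimes take a neighbour's recommendation. If neighbours recommend products in proportion to their own past purchases, expected market shares converge to an explicit limit, and a user's influence on that limit is a form of PageRank.

Their analysis relies on linearity, whereas a recommender may favour popular items more than proportionally. They therefore also simulated a *quadratic* recommender, with 2 and 10 products and with recommendations followed 20% of the time. Outcomes varied little between runs, and social networks distorted the market less than a clique did. This leaves open whether the good behaviour comes from the social ties or from the choice of parameters.

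We show that, in the worst case over preferences, predictability depends on just two numbers: the number $m$ of products and the probability $\alpha$ of following a recommendation. As long as

$$\alpha\,\bigl(1+\sqrt{m/2}\bigr)\le 1,$$

the quadratic market converges almost surely to a limit that does not depend on its history. This holds for all directed weighted networks, purchasing rates and preferences. If the inequality fails and all users have the same $\alpha$, then on every network there are preferences for which chance decides the outcome. At $\alpha=0.2$, predictability is guaranteed with 32 products and can fail with 33.

More is lost at this point than uniqueness. For every $m\ge3$ and every $\alpha$ above the threshold, we construct undirected, unweighted networks on which market shares oscillate forever with positive probability. Such networks can also run arbitrary polynomial-space computations. Predicting long-run shares thus takes near-linear time for each fixed $\alpha$ below the threshold, and is PSPACE-hard for each fixed $\alpha$ above it. For a general exponent $\beta>1$, the same transition takes place at $(1+o(1))\,(2/((\beta-1)m))^{1-1/\beta}$ as $m\to\infty$.

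We also extend the two quantitative notions of [1]. For the quadratic recommender with a common $\alpha$, the results are as follows.

- Below the threshold, the largest possible marginal influence of a user is a rescaled PageRank with damping factor $\alpha(1+\sqrt{m/2})$.
- With identically distributed preferences, the worst-case market distortion is the same on every network. It is finite exactly when $\alpha<2/(1+\sqrt m)$.

Two ingredients drive the proofs. The first is a sharp inequality: squaring and renormalising a probability vector has Euclidean Lipschitz constant exactly $1+\sqrt{m/2}$. The second is that, with three products, a user can pass influence between two friends with different strengths in the two directions. Symmetric ties can therefore act as one-way wires.

Section 2 reviews earlier work. Section 3 defines the model and treats convergence, influence and distortion. Section 4 treats markets above the threshold. The proofs are in the appendix.

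## 2. Related Work

The model, the notions of influence and distortion, and the link to PageRank in the linear case are due to [1]. Salganik, Dodds and Watts [13] showed experimentally that popularity feedback makes markets less predictable.

Nonlinear urns are a classical explanation of this effect [7, 12], and they are usually analysed through a differential equation [2], as we do here. For a single population, Ceyhan, Mousavi and Saberi [4] found a transition in predictability under logit choice. Maldonado et al. [10] showed that trial-offer markets are predictable with sublinear popularity signals and unpredictable with super-linear ones. Xia [15], building on work of Launay and of Qin, determined the threshold for domination in two interacting two-colour urns with power reinforcement. Costa and Jordan [6] studied phase transitions and cycling in a single urn whose colours reinforce each other through a matrix. Our setting combines arbitrary networks, personal preferences and any number of products, and its recommendation rule treats all products alike.

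Boudourides [3] considers deterministic threshold networks with one scalar state per node. He proves contraction under weak feedback on every row-stochastic network, and shows that no heterogeneous mode loses stability before the homogeneous one. Our Theorems 1 and 4 follow the same pattern. With many products, however, the Jacobians are non-symmetric and do not commute, so eigenvalue bounds do not give contraction. We need one norm that controls all of them without loss. For softmax, whose Jacobians are symmetric, sharp Lipschitz constants are known [11].

Our gates use the multiple-cusp normal form of Hoppensteadt and Izhikevich [9], and we wire them into a standard ring oscillator and standard latches. Deciding convergence of deterministic majority dynamics on directed networks is PSPACE-complete [5]. Šíma and Orponen [14] simulate polynomial space with weighted symmetric Hopfield networks, which have a Lyapunov function [8] and cannot sustain oscillations. Our construction uses an unweighted undirected graph, oscillates indefinitely, and tolerates the randomness of the purchases.

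## 3. A Model for Super-Linear Recommenders

We use the model of [1], with all past purchases weighted equally.

**Products.** There are $m\ge2$ products. Let $\Delta\subset\mathbb R^m$ be the set of probability vectors, with vertices $e_1,\dots,e_m$. We write $|\cdot|$ for the Euclidean norm and call a vector *positive* if all its entries are.

**Users.** Each of the $n$ users $u$ has:

- a purchasing rate $f_u>0$, with $\sum_uf_u=1$;
- a preference $b_u\in\Delta$;
- a *trust* $\alpha_u\in[0,1)$;
- a non-empty initial list of purchases.

Put $A=\operatorname{diag}(\alpha_u)$ and $\alpha=\max_u\alpha_u$. Trust is *uniform* if $\alpha_u=\alpha$ for all $u$.

**The graph.** User $u$ consults user $v$ with probability $M_{uv}$. Each row of $M$ sums to one, except that a user with nobody to consult has a zero row and $\alpha_u=0$.

**The recommender.** Fix $\beta>1$. A user whose list has composition $x\in\Delta$ recommends product $p$ with probability

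$$\varphi_p(x)=\frac{x_p^\beta}{Z(x)},\qquad Z(x)=\sum_qx_q^\beta .$$

The quadratic recommender is the case $\beta=2$.

**The purchasing process.** Let $x_u^t\in\Delta$ be the composition of $u$'s list after $t$ steps. At each step a user $u$ is drawn with probability $f_u$, and adds to its list a product drawn from

$$F_u(x^t)=(1-\alpha_u)b_u+\alpha_u\sum_vM_{uv}\,\varphi(x_v^t).$$

The vector of *market shares* is $s^t=\sum_uf_ux_u^t$.

**Definition 1.** A market is *plain* if its graph is simple and undirected, users consult a uniformly random neighbour, all rates are equal, trust is uniform, and all preferences are positive.

A plain market is the basic scenario of [1] on an undirected graph, with the recommender replaced by $\varphi$.

### 3.1 Analysis of the model

The threshold is determined by a list in which two products are tied for the lead. For $m\ge3$ and $0\le a\le 1/2$, let $x(a)=(a,a,c,\dots,c)$ with $c=(1-2a)/(m-2)$. Define

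$$L=\max_{0\le a\le1/2}\frac{\beta a^{\beta-1}}{Z(x(a))},\qquad \alpha_c=\frac1L, \tag{1}$$

and let $x^*$ be a maximising list. For $m=2$ put $L=\beta$ and $x^*=(1/2,1/2)$.

When $\beta=2$, the ratio in (1) equals $2(m-2)/(2ma-4+1/a)$. It is largest at $a=1/\sqrt{2m}$, which gives

$$L=1+\sqrt{m/2}.$$

This formula also holds for $m=2$.

**Theorem 1.** *Suppose that one of the following holds:*

*(a) $\beta=2$ and $\alpha\le\alpha_c$;*

*(b) $m\ge3$ and $\alpha<2^{1/\beta-1}\alpha_c$;*

*(c) $\alpha\le(1-\varepsilon)\alpha_c$ for some $\varepsilon>0$, and $m$ is sufficiently large in terms of $\beta$ and $\varepsilon$.*

*Then for all graphs, rates and preferences, $F$ has a unique fixed point $x^\infty$. From all initial lists, $x^t\to x^\infty$ almost surely.*

The theorem rests on the following inequalities.

**Lemma 1.**

*(a) If $\beta=2$, then $|\varphi(x)-\varphi(x')|<(1+\sqrt{m/2})\,|x-x'|$ for all distinct $x,x'\in\Delta$.*

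*(b) If $m\ge3$, then $\varphi$ is $2^{1-1/\beta}L$-Lipschitz on $\Delta$ in the $\ell_1$ norm.*

*(c) For fixed $\beta$ and $m\to\infty$, we have $L\sim((\beta-1)m/2)^{1-1/\beta}$, and $\varphi$ is $(1+o(1))L$-Lipschitz on $\Delta$ in a suitable norm.*

No norm gives a constant below $L$, because $L$ is an eigenvalue of the Jacobian of $\varphi$ at $x^*$.

**Influence and PageRank.** For $0\le\lambda\alpha<1$ define

$$\gamma(\lambda)^T=f^T(I-\lambda AM)^{-1}(I-A).$$

The influence vector of [1] is $\gamma(1)$. Under uniform trust, $\gamma(\lambda)$ is $(1-\alpha)/(1-\lambda\alpha)$ times the personalized PageRank of $M$, with personalization $f$ and damping factor $\lambda\alpha$. Write $s^\infty(b)$ for the limiting shares under the preferences $b=(b_u)$.

**Theorem 2.** *Let $\beta=2$ and $\alpha<\alpha_c$. Then*

$$|s^\infty(b)-s^\infty(b')|\le\sum_u\gamma_u(L)\,|b_u-b'_u|\qquad\text{for all }b,b'.$$

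*For all graphs, rates and trusts, none of the coefficients $\gamma_u(L)$ can be lowered.*

**Market distortion.** The distortion of a product is its long-run share divided by the share it would have without recommendations. It is governed by lists with a single leader. Put

$$q(\xi)=\frac{\xi^{\beta-1}}{\xi^\beta+(m-1)^{1-\beta}(1-\xi)^\beta},\qquad H=\max_{0<\xi\le1}q(\xi)=q(\xi_0).$$

For $\beta=2$ this gives $\xi_0=1/\sqrt m$ and $H=(1+\sqrt m)/2$.

**Theorem 3.** *Fix $\beta>1$ and any graph, rates and initial lists.*

*(a) If $\alpha H<1$, then almost surely $\limsup_t s_p^t\le\sum_u\gamma_u(H)\,b_{u,p}$ for every $p$. In particular, if trust is uniform and the preferences are random with a common mean $\bar b$, then*

$$\mathbf E\Bigl[\limsup_t s_p^t\Bigr]\le\frac{1-\alpha}{1-\alpha H}\;\bar b_p .$$

*(b) Suppose that trust is uniform and all users share one positive preference $b$. If $\alpha H<1$, then $b$ can be chosen so that $s_1^t/b_1\to(1-\alpha)/(1-\alpha H)$ with positive probability. If $\alpha H\ge1$, then $b$ can be chosen with $b_1$ arbitrarily small so that, with positive probability, $s_1^t$ tends to a limit of at least $\xi_0$.*

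For $\beta=2$ and $\alpha=0.2$, the worst-case distortion is about $1.055$ with two products and $1.370$ with ten. It is unbounded from 81 products on. In this worst-case sense no network distorts more than a clique, and none distorts less. The theorem does not compare networks under one fixed distribution of preferences.

**Computing the limit.** For $\beta=2$ and $\alpha<\alpha_c$, the map $F$ contracts the norm $\max_u|x_u|$ by the factor $\alpha/\alpha_c$. On a graph with arc set $E$, iterating $F$ finds $x^\infty$ within $\varepsilon$ using $O\bigl(m(n+|E|)\log(1/\varepsilon)/(1-\alpha/\alpha_c)\bigr)$ arithmetic operations.

## 4. Markets Above the Threshold

### 4.1 Two limits on every network

Theorem 1(a) is sharp for each graph separately.

**Theorem 4.** *Let $\beta=2$ and $\alpha_c<\alpha<1$. There are a positive $b\in\Delta$ and distinct $x^+,x^-\in\Delta$ with the following property. Take any market in which all users have trust $\alpha$ and preference $b$. From any initial lists, all the $x_u^t$ tend to $x^+$ with positive probability, and all tend to $x^-$ with positive probability.*

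### 4.2 Markets that never settle

**Theorem 5.** *Fix $\beta>1$, $m\ge3$ and $\alpha_c<\alpha<1$. There are constants $s_0$ and $\delta_0>0$ such that the following hold for plain markets with these parameters.*

*(a) There is a market in which, from any initial lists, with positive probability*

$$\liminf_t s_1^t\le s_0-\delta_0\quad\text{and}\quad\limsup_t s_1^t\ge s_0+\delta_0 .$$

*From suitable initial lists, the probability is at least $1-1/n$.*

*(b) Given a market with rational preferences and explicitly listed initial purchases, it is PSPACE-hard to distinguish between the cases*

$$\Pr\Bigl[\liminf_t s_1^t\ge s_0+\delta_0\Bigr]\ge1-\frac1n\qquad\text{and}\qquad\Pr\Bigl[\limsup_t s_1^t\le s_0-\delta_0\Bigr]\ge1-\frac1n .$$

In the construction, a clique whose lists are close to $x^*$ stores one bit, namely which of its two leaders is ahead. Some cliques set product 1 against product 2, and others set it against product 3. A common friend who rarely buys product 1 couples two such cliques asymmetrically. Three kinds of common friends suffice to produce any pair of couplings.

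**Remarks.** Since users remember their whole history, the market evolves on the time scale $\log t$, so the oscillations become slower and slower. Theorem 5 concerns the long run on specially built graphs, and $\delta_0$ may be small. For $\beta\ne2$ and fixed $m\ge3$, Theorems 1(b) and 5 leave a gap of a factor $2^{1-1/\beta}<2$. We do not know whether $\alpha_c$ is the exact threshold in that case.

## Appendix

Let $T=\{\delta\in\mathbb R^m:\sum_p\delta_p=0\}$. The map $\varphi$ is continuously differentiable on $\Delta$. Its Jacobian maps $T$ to $T$ and is given by

$$J(x)\delta=\sum_pr_p\delta_p\,(e_p-\varphi(x)),\qquad r_p=\frac{\beta x_p^{\beta-1}}{Z(x)}. \tag{2}$$

In particular, $J(x^*)(e_1-e_2)=L(e_1-e_2)$.

### Proof of Lemma 1

In each part we bound the operator norm of $J(x)$ on $T$ and integrate along segments.

**Part (a): splitting the Jacobian.** Put $k=\sqrt{m/2}$, so that $L=k+1$, and put $c=1/(2kL)$. For $m\ge3$, this is the small entry of $x^*$, and its large entry is $a=Lc$. Let $z=x-c\mathbf 1$. Since $\sum_px_p=1$,

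$$Z=B+|z|^2,\qquad\text{where } B=2c-mc^2=\frac{c(k+2)}{L}.$$

Let $P$ be the orthogonal projection onto $T$, and let $\circ$ denote the entrywise product. Differentiate $\varphi=(c^2\mathbf 1+2cz+z\circ z)/Z$ along a unit vector $\delta\in T$. As $J\delta\in T$ and $P\mathbf 1=0$, we obtain

$$J\delta=P\left[\frac{2c}{Z}\Bigl(\delta-\frac{2\langle z,\delta\rangle}{Z}z\Bigr)+\frac2Z\,z\circ v\right],\qquad v=\delta-\frac{\langle z,\delta\rangle}{Z}z. \tag{3}$$

Write $\rho=|z|^2/Z\in[0,1)$ and $\langle z,\delta\rangle^2=\theta|z|^2$ with $\theta\in[0,1]$. The vector in round brackets has squared norm $1-4\theta\rho(1-\rho)$.

The vector $z\circ v$ is the diagonal of the matrix $(zv^T+vz^T)/2$. Comparing it with the Frobenius norm of this matrix gives

$$|z\circ v|^2\le\frac{|z|^2|v|^2+\langle z,v\rangle^2}{2}=\frac{|z|^2}{2}(1+\theta\chi),\qquad \chi=1-4\rho+2\rho^2 .$$

We have $1/Z=(1-\rho)/B$, $2c/B=2L/(k+2)$ and $2/B=4kL^2/(k+2)$. Hence (3) yields

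$$|J\delta|\le\frac{2L}{k+2}\Bigl(U+\sqrt{k(k+2)}\;V\Bigr), \tag{4}$$

where

$$U=(1-\rho)\sqrt{1-4\theta\rho(1-\rho)},\qquad V=\sqrt{\rho(1-\rho)(1+\theta\chi)} .$$

**Part (a): reduction to a disc.** The disc $U^2+V^2\le U$ has centre $(1/2,0)$ and radius $1/2$. On it, the Cauchy–Schwarz inequality bounds the bracket in (4) by

$$\tfrac12+\tfrac12\sqrt{1+k(k+2)}=\frac{k+2}{2}.$$

So $|J\delta|\le L$ whenever $(U,V)$ is coordinatewise at most some point of the disc.

If $\chi\le0$, the point $(1-\rho,\sqrt{\rho(1-\rho)})$ will do. If $\chi>0$, then $\rho<1/2$, and concavity in $\theta$ gives $\sqrt{1-4\theta\rho(1-\rho)}\ge1-2\theta\rho$. Therefore

$$U^2+V^2=(1-\rho)\bigl(1-\theta\rho(2+\chi)\bigr)\le(1-\rho)(1-2\theta\rho)\le U .$$

Thus $\varphi$ is $L$-Lipschitz.

Equality for distinct $x,x'$ would force the derivative of $\varphi$ along their segment to be a non-zero constant. Being rational, $\varphi$ would then be affine and non-constant on the whole line through $x$ and $x'$. This is impossible, since $x\circ x/|x|^2$ is bounded.

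**Part (b).** Let $\delta\in T$. Changing its sign if necessary, assume that $S=\sum_pr_p\delta_p\ge0$. The entries of $J\delta$ sum to zero, so

$$\|J\delta\|_1=2\sum_p(r_p\delta_p-S\varphi_p)^+\le2\sum_pr_p\delta_p^+\le(\max_pr_p)\,\|\delta\|_1 .$$

Say $x_1$ is the largest entry, and define $a$ by $2a^\beta=x_1^\beta+x_2^\beta$. Then $x_1\le2^{1/\beta}a$ and $x_1+x_2\le2a$.

If $a\le1/2$, convexity gives $Z(x)\ge Z(x(a))$, and hence $\beta a^{\beta-1}/Z(x)\le L$. If $a>1/2$, the same ratio is at most $\beta/(2a)<\beta\le L$. In both cases $r_1\le2^{1-1/\beta}L$.

**Part (c).** Put $\mu=m^{1-1/\beta}$ and

$$\Lambda=\max_{a>0}\frac{\beta a^{\beta-1}}{2a^\beta+m^{1-\beta}}=\Bigl(\frac{(\beta-1)m}{2}\Bigr)^{1-1/\beta}.$$

The maximiser tends to zero, so substituting it in (1) gives $L\ge(1-o(1))\Lambda$. Since $Z\ge m^{1-\beta}$,

$$r_p=\beta\varphi_p^{1-1/\beta}Z^{-1/\beta}\le\beta\mu\,\varphi_p^{1-1/\beta}.$$

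Fix $\eta\in(0,1)$ and call $p$ *heavy* if $r_p>\eta^2\mu$. By the last display, at most $h=h(\beta,\eta)$ products are heavy. Let $\|\delta\|_{(h)}$ be the sum of the $h$ largest absolute values of the entries of $\delta$. We use the norm

$$\|\delta\|=\|\delta\|_{(h)}+\eta\|\delta\|_1 .$$

Suppose that $p$ is heavy. Then every entry of $x$ is at most $Z^{1/\beta}<\beta/(\eta^2\mu)=o(1)$. Write $Z=x_p^\beta+Y+R$, where $Y$ collects the $h$ largest terms other than $x_p^\beta$. By convexity, $R\ge(1-o(1))m^{1-\beta}$. Using $Z^2\ge(R+2x_p^\beta)(R+2Y)$, we get

$$r_p\|e_p-\varphi\|_{(h)}\le\frac{\beta x_p^{\beta-1}(R+2Y)}{Z^2}\le\frac{\beta x_p^{\beta-1}}{R+2x_p^\beta}\le(1+o(1))\Lambda .$$

If $p$ is not heavy, then $r_p\|e_p-\varphi\|\le4\eta^2\mu$. By (2), uniformly in $x$,

$$\|J\delta\|\le\bigl((1+o(1))\Lambda+2\eta\beta\mu\bigr)\|\delta\|_{(h)}+4\eta^2\mu\|\delta\|_1\le\bigl(1+o(1)+O_\beta(\eta)\bigr)\Lambda\|\delta\| .$$

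As $L$ is an eigenvalue of $J(x^*)$ and $\eta$ is arbitrary, both claims follow. ∎

### From purchases to a differential equation

**Lemma 2.** *Fix $K\ge1$ and let $\tau=\log(1+t/K)$ for real $t\ge0$. There is a continuous, piecewise smooth path $y(\tau)\in\Delta^n$ with $y(0)=x^0$ and*

$$\dot y=-y+F(y)+\mathcal E(\tau), \tag{5}$$

*such that $\operatorname{err}(\tau)=\max_u\bigl(|\mathcal E_u(\tau)|+|y_u(\tau)-x_u^{\lfloor t\rfloor}|\bigr)$ tends to zero almost surely.*

*Moreover, let $\eta\in(0,1)$ and $K\ge C(\eta\min_uf_u)^{-4}$, where $C$ depends only on $\beta$ and $m$. If each user $u$ starts with $\lceil f_uK\rceil$ items, then $\sup_\tau\operatorname{err}(\tau)\le\eta$ with probability at least $1-\eta$.*

*Proof.* Set

$$y=\frac{1}{K+t}\Bigl(Kx^0+\int_0^tF(x^{\lfloor t'\rfloor})\,dt'\Bigr).$$

Then (5) holds with $\mathcal E=F(x^{\lfloor t\rfloor})-F(y)$. If $u$ starts with $k_u$ items, its vector of purchase counts at an integer time $t$ is

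$$f_u(K+t)\,y_u+(k_u-f_uK)\,x_u^0+W_u^t,$$

where $W_u^t$ is a martingale whose coordinates have increments in $[-1,1]$.

By Azuma's inequality, a given coordinate of $W_u^t$ exceeds $(K+t)^{2/3}$ in absolute value with probability at most $2\exp(-(K+t)^{1/3}/2)$. These probabilities sum to $O(n/K)$ over all times, users and products. When none of these events occurs at time $t$, normalising the counts gives

$$|x_u^t-y_u|=O\left(\frac{|k_u-f_uK|+(K+t)^{2/3}}{f_u(K+t)}\right).$$

Between consecutive integer times $y_u$ moves by $O(1/(K+t))$, and $\varphi$ is Lipschitz. The first claim now follows from the Borel–Cantelli lemma, and the second from the union bound and $n\le1/\min_uf_u$. ∎

If $\dot y_u=-y_u+g_u$, then $y_u(\tau)=e^{-\tau}y_u(0)+\int_0^\tau e^{\tau'-\tau}g_u(\tau')\,d\tau'$ is a weighted average. This has two consequences, valid in any norm. Write $Y=\max_u\|y_u\|$.

- **(P1)** We have $\limsup\|y_u\|\le\limsup\|g_u\|$, and likewise for each coordinate.
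- **(P2)** Suppose that $\max_u\|g_u\|\le\lambda Y+\eta$ whenever $Y\le\rho$, where $\lambda<1$. If $Y_0=\max\{Y(0),\eta/(1-\lambda)\}$ is less than $\rho$, then $Y\le Y_0$ at all times.

For (P2), note that at the first time $Y$ reached a level in $(Y_0,\rho)$, it would be bounded by an average of smaller numbers.

We also use the following reachability fact.

- **(P3)** Suppose that all preferences are positive, and fix a positive target composition for each user. For every large $K$, the market reaches with positive probability a state in which each $u$ has $\lceil f_uK\rceil$ items and a composition within $O(1/(f_uK))$ of its target.

Indeed, such lists can be chosen to contain the initial ones, and every finite sequence of purchases has positive probability.

**Lemma 3.** *Let $\bar x\in\Delta$ be such that $b=(\bar x-\alpha\varphi(\bar x))/(1-\alpha)$ is positive and $\alpha J(\bar x)$ has spectral radius below one on $T$. Take any market in which all users have trust $\alpha$ and preference $b$. From any initial lists, all the $x_u^t$ tend to $\bar x$ with positive probability.*

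*Proof.* The state in which every list is $\bar x$ is a fixed point of $F$. Choose a norm on $T$ and a ball around $\bar x$ on which $\alpha\varphi$ is $\lambda$-Lipschitz for some $\lambda<1$.

By (P3) and the Markov property, we may start from arbitrarily long lists that are arbitrarily close to $\bar x$. By Lemma 2 and (P2), with positive probability every $y_u$ then stays in the ball forever. On this event, (P1) shows that $\limsup\max_u\|y_u-\bar x\|$ is at most $\lambda$ times itself, so it is zero. ∎

### Proof of Theorem 1

In each case, Lemma 1 provides a norm with $\alpha\|\varphi(x)-\varphi(x')\|<\|x-x'\|$ for $x\ne x'$. Brouwer's theorem gives a fixed point $x^\infty$. It is unique because $F$ strictly decreases distances in the norm $\max_u\|x_u\|$.

Take $y$ from Lemma 2 and let $\rho=\limsup_\tau\max_u\|y_u-x_u^\infty\|$. By (P1), almost surely

$$\rho\le\alpha\max_v\ \max\bigl\{\|\varphi(x)-\varphi(x_v^\infty)\|:x\in\Delta,\ \|x-x_v^\infty\|\le\rho\bigr\}.$$

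If $\rho>0$, compactness makes the right side smaller than $\rho$. Hence $\rho=0$. ∎

### Proof of Theorem 2

Let $\delta_u=|x_u^\infty(b)-x_u^\infty(b')|$ and $\delta'_u=|b_u-b_u'|$. Lemma 1(a) gives $\delta\le(I-A)\delta'+LAM\delta$ entrywise. Iterating, we get $\delta\le(I-LAM)^{-1}(I-A)\delta'$, and multiplying by $f^T$ proves the bound.

For sharpness, take $b_u=(x^*-\alpha_u\varphi(x^*))/(1-\alpha_u)$. This is positive because $\varphi(x^*)\le(L/2)x^*$, and it makes $x_u^\infty=x^*$ for all $u$. Now move a single preference $b_v$ in the direction $e_1-e_2$. The fixed point is differentiable by the implicit function theorem. Since $J(x^*)(e_1-e_2)=L(e_1-e_2)$, the derivative of $x_u^\infty$ is

$$\bigl[(I-LAM)^{-1}(I-A)\bigr]_{uv}\,(e_1-e_2).$$

The derivative of $s^\infty$ is therefore $\gamma_v(L)(e_1-e_2)$. ∎

### Proof of Theorem 3

**Upper bound.** By convexity, $\varphi_p(x)\le q(x_p)x_p\le Hx_p$. Let $\ell_u=\limsup_tx_{u,p}^t$. By Lemma 2 and (P1), almost surely

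$$\ell\le(I-A)b_{\cdot,p}+HAM\ell .$$

Iterating and multiplying by $f^T$ proves the first claim. The second follows because $\sum_u\gamma_u(H)=(1-\alpha)/(1-\alpha H)$ under uniform trust.

**Attainment.** Let $\bar x=(\xi,\xi\theta,\dots,\xi\theta)$ with $\theta=(1-\xi)/((m-1)\xi)$. A direct calculation gives

$$(1/q)'(\xi)=1-\beta\theta^{\beta-1}-(\beta-1)(m-1)\theta^\beta .$$

This increases from $-\infty$ to $1$ as $\xi$ goes from $0$ to $1$. So on $[\xi_0,1)$ the function $q$ decreases from $H$ to $1$, and $\beta\theta^{\beta-1}<1$ there.

For such $\xi$, the eigenvalue of $J(\bar x)$ along the line of single-leader lists is $(\xi q)'\in[0,q]$. On the vectors of $T$ with first entry zero, $J(\bar x)$ is multiplication by $\beta\theta^{\beta-1}q<q$. Also $\varphi(\bar x)\le q\bar x$. Hence Lemma 3 applies whenever $\alpha q(\xi)<1$, and it gives the limiting share $\xi$ with

$$b_1=\xi\,\frac{1-\alpha q(\xi)}{1-\alpha}.$$

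If $\alpha H<1$, take $\xi=\xi_0$. Otherwise take $\xi>\xi_0$ with $\alpha q(\xi)$ just below one. ∎

### Proof of Theorem 4

Let $k$ and $c$ be as in the proof of Lemma 1(a). Consider the lists $x=(x_1,x_2,c',\dots,c')$ with $x_1>x_2>0$ and $0<c'\le c$, and put $\sigma=x_1+x_2$. For $m=2$, all terms involving $c'$ are to be omitted.

These lists form a convex set whose closure contains $x^*$ and $e_1$. At those two points $Z/\sigma$ equals $\alpha_c$ and $1$ respectively. So some list $x$ in the set has $Z/\sigma=\alpha$. Note that $\sigma\ge2Lc\ge2Lc'$.

The corresponding preference in Lemma 3 satisfies $(1-\alpha)b_p=x_p(1-x_p/\sigma)$. It is positive, and $b_1=b_2$.

It remains to bound the eigenvalues. They are real and non-negative, because $J=2(\operatorname{diag}\varphi-\varphi\varphi^T)\operatorname{diag}(x)^{-1}$ is the product of a positive semidefinite and a positive definite matrix. Suppose that $\alpha J\delta=\lambda\delta$ with $\lambda\ge1$ and $0\ne\delta\in T$. Put $\rho_p=\alpha r_p=2x_p/\sigma$ and $S=\sum_p\rho_p\delta_p$. Then

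$$(\rho_p-\lambda)\delta_p=S\varphi_p\quad\text{for all }p,\qquad\text{and}\qquad\rho_p<1\quad\text{for }p\ge2 .$$

If $S=0$, then $\delta_p=0$ for $p\ge2$, and so $\delta=0$. Hence $S\ne0$, $\lambda\ne\rho_1$, and $\sum_p\varphi_p/(\rho_p-\lambda)=0$. This forces $\lambda<\rho_1$. But the sum is increasing in $\lambda$ on $[1,\rho_1)$, and at $\lambda=1$ it equals

$$\frac\sigma Z\Bigl(\sigma-\frac{(m-2)c'^2}{\sigma-2c'}\Bigr).$$

This is positive because $\sigma(\sigma-2c')\ge4k(k+1)c'^2>mc'^2$, a contradiction.

Lemma 3 therefore applies to $x^+=x$. It also applies, with the same $b$, to the list $x^-$ obtained by exchanging the first two entries. ∎

### Proof of Theorem 5

The proof has three steps. We design a circuit of differential equations that tolerates small errors, we describe $\varphi$ near $x^*$, and we build a plain market that follows the circuit.

#### Step 1: Circuits

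A *circuit* is a system $\dot z_i=z_i-z_i^3+I_i$ in which each gate $i$ is one of the following:

- a *buffer*, with $I_i=z_j/2$;
- an *inverter*, with $I_i=-z_j/2$;
- a *NAND*, with $I_i=3/2-z_j-z_{j'}$.

Each gate feeds at most two others, the wiring graph is bipartite, and one gate $o$ is the output. A *run* is a continuous, piecewise smooth path with all $|z_i|\le2$ that satisfies each equation within $1/100$. A gate is *true* when $z_i\ge1$ and *false* when $z_i\le-1$.

**Lemma 4.**

*(a) There is a circuit, with initial truth values, whose output in every run is true at arbitrarily late times and false at arbitrarily late times.*

*(b) Fix a language in PSPACE. From a word, one can construct in polynomial time a circuit with initial truth values. In every run, its output is eventually always true if the word is in the language, and always false otherwise.*

*Proof.* **Logic.** Suppose that those inputs of a gate which are true or false already force its Boolean value to be true. Then $I_i\ge1/2$, whatever the value of any other input. Since $z-z^3\ge-0.39$ on $[-2,1]$, we have $\dot z_i\ge0.1$ on that interval. So the gate becomes true within 30 time units, and once true it stays true as long as it is forced. The same holds for false.

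**A clock.** Take a ring of gates $0,\dots,R-1$, with $R\ge16$ a multiple of four. Gate $0$ inverts gate $R-1$, and every other gate buffers its predecessor. All gates start false. Extend the indices by $z_{j+R}=-z_j$, so that $I_j=z_{j-1}/2$ for every integer $j$. Two facts follow from the equation.

1. While $z_{j-1}\ge-1/2$, the value $z_j$ cannot cross $1/2$ downwards, since there $\dot z_j\ge3/8-1/4-1/100>0$.
2. While $z_{j-1},z_j\ge1/2$, gate $j$ becomes true within 3 time units and stays true, since $\dot z_j\ge0.24$ on $[1/2,1]$.

Put $t_{-1}=0$, and let the *tick* $t_j$ be the first time after $t_{j-1}$ at which $z_j=1/2$. We claim that $z_{j-R},\dots,z_{j-1}\ge1/2$ at time $t_{j-1}$. This holds for $j=0$.

If it holds for $j$, then until $t_j$ we have $z_{j-R}=-z_j\ge-1/2$. By fact 1, all of $z_{j-R+1},\dots,z_{j-1}$ stay at least $1/2$. By fact 2, $z_{j-1}$ becomes true and forces $z_j$ upwards. So $t_j$ is finite, and the claim holds for $j+1$.

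Also $t_j-t_{j-1}\ge1/2$, because $z_j$ must cross $[-1/2,1/2]$ at speed less than 2. By fact 2, $z_j$ is true on $[t_{j+6},t_{j+R-2}]$ for every $j\ge0$, and $z_{-R/2}$ is true on $[0,t_{R/2-2}]$. Taking gate $0$ as the output proves (a).

Divide each period of $2R$ ticks into four quarters. Compute the signals $E_1=z_0\wedge\neg z_{R/2}$ and $E_2=\neg z_0\wedge z_{R/2}$, and distribute them through binary trees of buffers. If there are $N'$ gates outside the ring, a signal passes through any acyclic part of the circuit within $60N'$ ticks. So, apart from margins of $60N'+6$ ticks around the ends of the quarters:

- every copy of $E_1$ is true in the first quarter and false in the other three;
- every copy of $E_2$ is true in the third quarter and false in the other three.

We take $R=1000N'$.

**Memory.** A latch with data $X$ and enabling signal $E$ consists of the gates

$$S=\mathrm{NAND}(X,E),\quad S'=\mathrm{NAND}(\neg X,E),\quad Q=\mathrm{NAND}(S,Q'),\quad Q'=\mathrm{NAND}(S',Q).$$

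It *stores 1* if $Q$ is true and $Q'$ is false, and *stores 0* in the opposite case. While $S'$ is true a stored 1 is kept, because the derivatives point strictly into the region $\{Q\ge1,\ Q'\le-1\}$ at and near its boundary. Symmetrically, a stored 0 is kept while $S$ is true. In particular, the latch keeps its content while $E$ stays false.

Suppose that $X$ is true and $\neg X$ is false throughout an active quarter of $E$ and its margins. Then $S'$ stays true throughout. Meanwhile $S$ becomes false, then $Q$ true, then $Q'$ false. So the latch ends up storing 1, and it does so without interruption if it stored 1 before. The case of false $X$ is symmetric.

**Computation.** Take a deterministic polynomial-space machine for the language, with halting configurations that map to themselves. Encode its configurations in binary, with a flag bit that is 1 exactly in the accepting state. The next configuration is computed by a polynomial-size acyclic circuit of our gates.

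Use two registers of latches. The first is enabled by $E_1$ and reads the successor of the content of the second. The second is enabled by $E_2$ and reads the first. Start with the initial configuration in both, and with consistent truth values at all gates outside the ring. Our choice of $R$ lets all data settle during the idle quarters, so each period performs one step of the machine. The output is the flag in the second register.

Finally, to make the wiring bipartite, colour the ring alternately, give each pair $Q,Q'$ opposite colours, and colour the other gates arbitrarily. Insert a buffer in every wire whose ends have the same colour, and count these buffers in $N'$. ∎

#### Step 2: The recommender near $x^*$

Let $W=\{w\in T:w_1=w_2\}$, the orthogonal complement of $e_1-e_2$ in $T$.

**Lemma 5.** *Let $m\ge3$. The list $x^*$ is positive, and $\alpha_c\varphi(x^*)\le x^*/\beta$. The map $\alpha_cJ(x^*)$ preserves $W$ and has Euclidean norm below one there. There is a positive multiple $d$ of $e_1-e_2$ such that, for small $\zeta\in\mathbb R$ and small $w\in W$,*

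$$\frac{\langle d,\varphi(x^*+\zeta d+w)\rangle}{|d|^2}=L\zeta\bigl(1-\zeta^2+O(\zeta^4+|w|^2)\bigr). \tag{6}$$

*Proof.* The logarithmic derivative of the ratio in (1) is $(\beta-1)/a-2(r_1-r_3)$. It is positive for $0<a\le1/m$ and equals $-2$ at $a=1/2$. So the maximiser has $0<c<a$, and the derivative vanishes there. It follows that $0<r_3<r_1=L$ and $aL>(\beta-1)/2$. Since $\varphi_p=r_px_p/\beta$, the first assertion follows.

By (2), $J(x^*)$ multiplies the vectors of $W$ with $w_1=0$ by $r_3$. On their orthogonal complement in $W$, which is a line, it multiplies by $L-2\varphi_1(L-r_3)\in(r_3,L)$. This proves the second assertion.

At $x^*+\zeta(e_1-e_2)+w$, the function $(\varphi_1-\varphi_2)/2$ is analytic and odd in $\zeta$. It thus has the form $\zeta\,G(\zeta^2,w)$, where $G(0,w)=r_1(x^*+w)$. The gradient of $G(0,\cdot)$ vanishes at $0$: along the line $x(a)$ by maximality, and in the directions with $w_1=0$ by symmetry. Expanding at $w=0$ gives

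$$G=L(1-\kappa\zeta^2)+O(\zeta^4+|w|^2),\qquad\kappa=\frac{\beta-1}{a^2}\Bigl(aL-\frac{\beta-2}{6}\Bigr)>0 .$$

Take $d=(e_1-e_2)/\sqrt\kappa$. ∎

Call $(x^*,d,W)$ the data of *type I*. The data of *type II* are obtained by exchanging products 2 and 3. Let $d'$ be the image of $d$ under this exchange, and define

$$\Gamma(x)=\frac{1}{|d|^2}\bigl(\langle d,J(x)d'\rangle,\ \langle d',J(x)d\rangle\bigr)\in\mathbb R^2 .$$

**Lemma 6.** *There are three positive lists such that every vector in $\mathbb R^2$ is a combination of their images under $\Gamma$ with positive coefficients.*

*Proof.* At the uniform list, $J=\beta I$ on $T$, so $\Gamma=\frac\beta2(1,1)$. At $x=(0,x_2,x_3,0,\dots,0)$, formula (2) gives $\Gamma=-\frac12(r_3\varphi_2,\,r_2\varphi_3)$, which is a positive multiple of $-(x_2,x_3)$.

We thus obtain positive multiples of $(1,1)$, $-(1,2)$ and $-(2,1)$. The origin lies in the interior of their triangle. By continuity, this remains true when the lists are perturbed to be positive. ∎

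#### Step 3: A market that follows a circuit

Take a circuit with $N$ gates and write its inputs as $I_i=h_i+\sum_jC_{ij}z_j$. Below, $\varepsilon>0$ is a small constant depending only on $\alpha,\beta,m$. The constants in $O(\cdot)$ depend only on $\alpha,\beta,m$, and not on $\varepsilon$ or on the circuit.

**Parameters.** Assign types I and II to the two sides of the wiring graph, and let $(x^i,d^i,W^i)$ be the data of gate $i$. Fix $\nu>0$ such that $2\nu$ is less than $\alpha$ and less than every entry of the three lists in Lemma 6.

For each adjacent pair of gates $i,j$, with $i$ of type I, introduce three *relays* $\ell$ whose lists $x^\ell$ are those of Lemma 6. Choose $\omega_\ell>0$ so that

$$\nu\sum_\ell\omega_\ell\,\Gamma(x^\ell)=(C_{ij},C_{ji}). \tag{7}$$

Only finitely many pairs occur on the right, so $\omega_\ell=O(1)$. Write $\ell\sim i$ if relay $\ell$ is attached to gate $i$. Each gate has at most 12 relays. Put

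$$\mu_i=1-\nu\sum_{\ell\sim i}\omega_\ell\frac{\langle d^i,J(x^\ell)d^i\rangle}{|d|^2},\qquad\sigma_i=\alpha_c(1+\varepsilon^2\mu_i), \tag{8}$$

and define

$$g_i=x^i-\sigma_i\varphi(x^i)-\varepsilon^2\sum_{\ell\sim i}\omega_\ell\varphi(x^\ell)+\varepsilon^3h_id^i,\qquad g_\ell=x^\ell-\nu\sigma_i\varphi(x^i)-\nu\sigma_j\varphi(x^j).$$

For small $\varepsilon$ these vectors are positive, by Lemma 5 and the choice of $\nu$. Because $\alpha>\alpha_c$, we also have

$$\sigma_i+\varepsilon^2\sum_{\ell\sim i}\omega_\ell<\alpha. \tag{9}$$

**The graph.** Let $D=\lceil N\varepsilon^{-10}\rceil$. There are four kinds of users.

- *Gate users.* Gate $i$ is a clique of $\sigma_iD/\alpha$ users with preference $g_i/\|g_i\|_1$.
- *Relay users.* Relay $\ell$ is an independent set of $\varepsilon^2\omega_\ell D/\alpha$ users with preference $g_\ell/\|g_\ell\|_1$. Each of them is adjacent to all users of the two gates of $\ell$.
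- *Anchors.* For each product $p$ there is a clique of $ND\varepsilon^{-4}$ users with a positive preference within $\varepsilon^4$ of $e_p$. Join each gate user to enough anchors to bring its degree to $D$, and each relay user to enough to bring its degree to $D/\nu$. This is possible by (9) and $2\nu<\alpha$. A user's anchors are divided among the $m$ cliques in proportion to its preference.
- *The audience.* Finally, attach $\varepsilon^4D$ new leaves to each user of the output gate. Their preference is the uniform distribution.

Sizes are rounded to integers and preferences to rationals, with relative errors $O(\varepsilon^4)$. Only finitely many real constants are involved, so the construction takes polynomial time. The audience has $\Theta(ND\varepsilon^{-6})$ members, and there are $O(ND\varepsilon^{-4})$ other users. The audience is thus a $1-O(\varepsilon^2)$ fraction of the market.

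**Initial lists.** Let $z_i^0=\pm3/2$ according to the initial truth values. Up to errors $O(\varepsilon^4)$, the initial compositions are the following positive vectors:

- for an anchor, its preference;
- for a user of gate $i$, the vector $x^i+\varepsilon z_i^0d^i$;
- for a user of relay $\ell$, the vector $x^\ell+\nu\varepsilon(z_i^0d^i+z_j^0d^j)$;
- for a leaf $u$, the resulting value of $F_u$.

All lists have the same length. By Lemma 2, a length polynomial in $n$ ensures that $\sup_\tau\operatorname{err}(\tau)\le\varepsilon^4$ with probability at least $1-1/n$. The rest of the argument is deterministic on this event.

**One equation per gate and per relay.** Only an $O(\varepsilon^4)$ fraction of an anchor's neighbours lie outside its clique, and $J(e_p)=0$. By (P2), the anchors of product $p$ stay within $O(\varepsilon^4)$ of $e_p$ forever. Hence the preference and the anchors of a gate or relay user together contribute $g_i+O(\varepsilon^4)$ or $g_\ell+O(\varepsilon^4)$ to its $F_u$. The audience contributes $O(\varepsilon^4)$.

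The values of $F_u$ at two users of the same gate or relay therefore differ by $O(\varepsilon^4)$. By (P2), so do their paths $y_u$. Choose representatives $y_i$ and $y_\ell$. Write $\xi_i=y_i-x^i$ and $\Phi_i=\varphi(y_i)-\varphi(x^i)$, and similarly for relays. Equation (5) becomes

$$\dot\xi_i=-\xi_i+\sigma_i\Phi_i+\varepsilon^2\sum_{\ell\sim i}\omega_\ell\Phi_\ell+\varepsilon^3h_id^i+O(\varepsilon^4), \tag{10}$$

$$\dot\xi_\ell=-\xi_\ell+\nu(\sigma_i\Phi_i+\sigma_j\Phi_j)+O(\varepsilon^4). \tag{11}$$

**Recovering the circuit.** Write $\xi_i=\varepsilon z_id^i+w_i$ with $w_i\in W^i$. We work up to the first time $\tau_1$ at which some $|z_i|$ reaches 2 or some $|w_i|$ reaches $\varepsilon$. Until then,

$$\sigma_i\Phi_i=\varepsilon z_id^i+\alpha_cJ(x^i)w_i+O(\varepsilon^2).$$

Projecting (10) onto $W^i$ gives $\dot w_i=-w_i+\alpha_cJ(x^i)w_i+O(\varepsilon^2)$. By Lemma 5 and (P2), $w_i=O(\varepsilon^2)$. By (11), $\xi_\ell=O(\varepsilon)$.

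Next, project (10) onto $d^i$ and use (6). This gives

$$\dot z_i=\varepsilon^2(\mu_iz_i-z_i^3+h_i)+\varepsilon\sum_{\ell\sim i}\omega_\ell\frac{\langle d^i,\Phi_\ell\rangle}{|d|^2}+O(\varepsilon^3). \tag{12}$$

In particular, $\dot z_i=O(\varepsilon^2)$. So by (11), the difference $w_\ell=\xi_\ell-\nu\varepsilon(z_id^i+z_jd^j)$ satisfies $\dot w_\ell=-w_\ell+O(\varepsilon^2)$, and it stays $O(\varepsilon^2)$. Therefore

$$\Phi_\ell=\nu\varepsilon\,J(x^\ell)(z_id^i+z_jd^j)+O(\varepsilon^2).$$

Substituting this in (12) and using (7) and (8), we obtain

$$\dot z_i=\varepsilon^2\Bigl(z_i-z_i^3+h_i+\sum_jC_{ij}z_j+O(\varepsilon)\Bigr).$$

Choose $\varepsilon$ so small that the last error is at most $1/100$ and the bound on $|w_i|$ is less than $\varepsilon$. At $|z_i|=2$ the derivative points strictly inwards, since $|z_i-z_i^3|=6$ and $|I_i|\le11/2$. Hence $\tau_1=\infty$. As a function of $\varepsilon^2\tau$, the path $z$ is a run of the circuit with the prescribed initial truth values.

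**Reading the output.** A leaf satisfies

$$\dot y_u=-y_u+\frac{1-\alpha}{m}\mathbf 1+\alpha\varphi(x^o)+\alpha L\varepsilon z_od^o+O(\varepsilon^2).$$

Since $\dot z_o=O(\varepsilon^2)$, the leaf stays within $O(\varepsilon^2)$ of its forcing term. The leaves are all but an $O(\varepsilon^2)$ fraction of the users, so at all times

$$s_1^t=s_0+\alpha L\varepsilon d_1z_o+O(\varepsilon^2),\qquad s_0=\frac{1-\alpha}{m}+\alpha\varphi_1(x^*).$$

Here $d_1>0$ is the first entry of both $d$ and $d'$. Put $\delta_0=\alpha L\varepsilon d_1/2$. For small $\varepsilon$, we have $s_1^t\ge s_0+\delta_0$ whenever the output is true, and $s_1^t\le s_0-\delta_0$ whenever it is false.

Lemma 4 now gives part (b), and it gives part (a) for the initial lists constructed above. These lists can be taken arbitrarily long, so (P3) and the Markov property give part (a) from arbitrary initial lists. ∎
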